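# NONLINEAR LEAST SQUARES BY LINEAR COMPARISON

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives a short, self-contained proof of the central limit theorem of Pollard and Radchenko for nonlinear least squares, in which the errors have only two moments. An elementary inequality replaces the Taylor remainder by a random linear function, which is then controlled by completing a square. The proof uses no symmetrization, chaining or tail bounds, and it shows that the entropy hypothesis of the theorem can be deleted. The companion consistency bound and the logarithmic asymptotics for Wu's example are also recovered.

*Key words and phrases.* Nonlinear regression, least squares, contraction inequality, consistency, central limit theorem.

## 1. INTRODUCTION

Suppose the data are

$$y_i=f_i(\theta_0)+u_i\qquad\text{for } i=1,\dots,n, \tag{1}$$

where the $f_i$ are deterministic functions on a set $\Theta$, and the $u_i$ are independent with $\mathbb Pu_i=0$ and $\mathbb Pu_i^2\le\sigma^2$. The symbol $\mathbb P$ denotes both probability and expectation. The functions and the errors may change with $n$, although the notation will not show it. In vector form, a least squares estimator (LSE) is a minimizer $\widehat\theta_n$ of $|y-f(\theta)|^2$ over $\Theta$. Write $\kappa_n(\theta):=|f(\theta)-f(\theta_0)|$. Because the LSE fits at least as well as $\theta_0$,

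$$\kappa_n(\widehat\theta_n)^2\le 2u'\big(f(\widehat\theta_n)-f(\theta_0)\big). \tag{2}$$

Jennrich (1969) proved consistency and asymptotic normality for models in which $\kappa_n^2$ grows like $n$. Wu (1981) allowed other rates of growth. Van de Geer (1990) obtained rates of convergence from entropy conditions, for subgaussian errors. Pollard and Radchenko (2006), cited below as PR, combined the last two approaches under second moment assumptions. They proved a consistency bound (their Theorem 3) as a preliminary to their main result (their Theorem 4), which approximates the rescaled LSE by a linear function of the errors. Jacob (2010) later treated martingale errors, by an expansion that requires second derivatives.

The difficult term in the main theorem is $u'h(t)$, where $t$ is the rescaled parameter and $h$ is the remainder after linearizing $f$. PR bound it through the supremum of its random gradient. They symmetrize that gradient, condition to obtain subgaussian increments, and apply a chaining inequality, which requires an entropy condition. They then argue in two stages, first for the rate and then for the approximation.

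The idea here is to work with $h$ itself. However rough the gradients may be, each $h_i$ has a small Lipschitz constant for the ordinary Euclidean distance. Replacing $h_i$ by a Gaussian linear function of comparable slope can only increase an expected maximum. Thus

$$\mathbb P\sup_t\big(u'h(t)-\epsilon|t|^2\big)\le\mathbb P\sup_t\big(W't-\epsilon|t|^2\big)=\mathbb P|W|^2/4\epsilon$$

for an explicit random vector $W$. This bound covers all scales at once, so a single comparison of two values of the criterion finishes the proof.

The ingredients have close relatives. Lemma 1 is a contraction inequality in the tradition of Ledoux and Talagrand (1991, Theorem 4.12). It could be deduced by symmetrization from Maurer (2016, Lemma 7), and the replacement of one summand at a time follows him and Meir and Zhang (2003). I therefore claim no novelty for the inequality, but I prove it directly, by centering at a maximizer. Khribch and Chérief-Abdellatif (2026) also obtain contraction without symmetry, by convex ordering under a tail envelope. Subtracting a quadratic is the offset device of Liang, Rakhlin and Sridharan (2015). Kim and Pollard (1990, Lemma 4.1) obtained a bound shaped like Corollary 1 by summing over shells. Comparison with the linearized estimator comes from PR, who follow Chernoff (1954). The contribution of this note is the short proof that results from combining these ideas.

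The main theorem appears below as Theorem 2. Its complete proof consists of Section 2 and the argument that follows its statement. The remaining material is not needed for it: Theorem 1 recovers the consistency bound from the same lemma, and Section 4 treats Wu's example.

## 2. MAXIMAL INEQUALITIES

The first lemma uses only one property of the normal distribution: if $V$ is $N(0,\tau^2)$ then $\mathbb PV^+=\tau/\sqrt{2\pi}$.

**Lemma 1.** *Let $a,h_1,\dots,h_n$ be real functions on a finite set $T$. Let $Z_1,\dots,Z_n$ be centered Gaussian processes on $T$, independent of each other and of $u$, with*

$$|h_i(t)-h_i(s)|^2\le\operatorname{var}\big(Z_i(t)-Z_i(s)\big)\qquad\text{for all } s,t\in T. \tag{3}$$

*Then*

$$\mathbb P\max_T\Big(a+\sum\nolimits_iu_ih_i\Big)\le\mathbb P\max_T\Big(a+\sqrt{2\pi}\sum\nolimits_iu_iZ_i\Big).$$

*Proof.* First take $n=1$, and write $h=h_1$ and $Z=\sqrt{2\pi}Z_1$. Let $s$ maximize $a$. Fix a point $t$ and a real number $v$. Since $a(s)\ge a(t)$, evaluation at the two points $s$ and $t$ gives

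$$\max_T(a+vZ)\ge a(t)+\max\big(vZ(s),vZ(t)\big)=a(t)+vZ(s)+\big(vZ(t)-vZ(s)\big)^+.$$

By (3), the last term has expectation at least $|v|\,|h(t)-h(s)|$. Hence

$$\mathbb P\max_T(a+vZ)\ge a(t)+vh(t)-vh(s).$$

Maximize over $t$, then integrate $v$ with respect to the distribution of $u_1$. The term $vh(s)$ integrates to zero, because $s$ does not depend on $v$. This settles the case $n=1$.

For general $n$, change $u_ih_i$ to $\sqrt{2\pi}u_iZ_i$ for one $i$ at a time. At step $i$, condition on the pairs $(u_j,Z_j)$ with $j\ne i$ and absorb the other summands into $a$. $\square$

**Corollary 1.** *Let $0\in T\subseteq\mathbb R^p$. Suppose $h_i(0)=0$ and $|h_i(t)-h_i(s)|\le m_i|t-s|$ on $T$, and put $\epsilon:=(\sum_im_i^2)^{1/2}$. Then there is a random variable $Y\ge0$, with $\mathbb PY\le\pi p\sigma^2$, such that*

$$|u'h(t)|\le\epsilon\big(|t|^2+Y\big)\qquad\text{for all } t\in T.$$

*Proof.* We may assume $\epsilon>0$. Condition (3) holds for $Z_i(t):=m_i\zeta_i't$, where the $\zeta_i$ are independent $N(0,I_p)$ vectors, independent of $u$. The vector $W:=\sqrt{2\pi}\sum_iu_im_i\zeta_i$ has $\mathbb P|W|^2\le2\pi p\sigma^2\epsilon^2$. For each finite $F\subseteq T$, Lemma 1 gives

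$$\mathbb P\max_{t\in F}\big(u'h(t)-\epsilon|t|^2\big)\le\mathbb P\max_{t\in\mathbb R^p}\big(W't-\epsilon|t|^2\big)=\frac{\mathbb P|W|^2}{4\epsilon}\le\tfrac12\pi p\sigma^2\epsilon.$$

Let $F$ increase from $\{0\}$ to a countable dense subset of $T$. By continuity and monotone convergence, the bound holds for the supremum over $T$. It also holds with $-h$ in place of $h$. Take $\epsilon Y$ to be the sum of these two nonnegative suprema. $\square$

## 3. LIMIT THEOREMS

The consistency bound comes first. A reader interested only in the main theorem may go straight to Theorem 2.

For a set $S$ with a pseudometric $d$, let $N(x)$ be the least number of closed balls of radius $x$ that cover $S$. Put $\rho(N):=\sqrt{1+\log N}$. The next result is Theorem 3 of PR, with an explicit constant. An entropy integral appears in its conclusion, so its proof retains the dyadic scales of Dudley (1967).

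**Theorem 1.** *Let $S\subseteq\Theta$ carry a pseudometric $d$. Suppose that, for positive constants $L_i$, $b_i$ and $\delta$,*

(i) *each $f_i$ is $L_i$-Lipschitz on $(S,d)$;*

(ii) *$|f_i-f_i(\theta_0)|\le b_i$ on $S$;*

(iii) *the integral $J_\delta:=\int_0^\delta\rho(N(x))\,dx$ is finite.*

*Put $L^2:=\sum_iL_i^2$, $B^2:=\sum_ib_i^2$, $R:=\inf_S\kappa_n$ and $H:=B\rho(N(\delta))+LJ_\delta$. Then*

$$\mathbb P\{\widehat\theta_n\in S\}\le4(29\sigma H)^2/R^4.$$

*Proof.* Write $h_i:=f_i-f_i(\theta_0)$, and let $X:=\max_Tu'h$ for a finite $T\subseteq S$. Put $\delta_k:=2^{-k}\delta$, and choose $K$ with $2\delta_K$ below every positive distance in $T$. For $0\le k\le K$, partition $T$ into at most $N(\delta_k)$ cells of diameter at most $2\delta_k$. Let $g_{ik}$ be constant on each cell of level $k$, with $N(0,1)$ values that are independent over cells, levels and $i$, and independent of $u$. Define

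$$Z_i:=2b_ig_{i0}+4L_i\sum\nolimits_{k=1}^K\delta_kg_{ik}.$$

Condition (3) follows from (ii) if $s$ and $t$ are separated at level $0$. It follows from (i) if they are first separated at a level $k\ge1$, for then $d(s,t)\le4\delta_k$. If they are never separated then $d(s,t)=0$, and (3) is trivial.

The maximum of $N$ variables, each $N(0,\tau^2)$, has mean at most $\inf_{z>0}(z^{-1}\log N+z\tau^2/2)\le\sqrt2\,\tau\rho(N)$, by Jensen's inequality. After invoking Lemma 1, apply this fact at each level, conditionally on $u$, to get

$$0\le\mathbb PX\le2\sqrt\pi\,\sigma\Big(2B\rho(N(\delta))+4L\sum\nolimits_{k\ge1}\delta_k\rho(N(\delta_k))\Big)\le16\sqrt\pi\,\sigma H.$$

The last step holds because the sum over $k$ is at most $2J_\delta$.

Given $u_1,\dots,u_{i-1}$, the $i$th increment of the martingale $\mathbb P(X\mid u_1,\dots,u_i)$ is a centered, $b_i$-Lipschitz function of $u_i$. Its variance is therefore at most $\sigma^2b_i^2$. This standard decomposition gives $\operatorname{var}(X)\le\sigma^2B^2$, whence

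$$\mathbb PX^2\le(256\pi+1)\sigma^2H^2\le(29\sigma H)^2.$$

Let $T$ increase to a countable dense subset of $S$, which exists by (iii). The same bound then holds for the second moment of $(\sup_Su'h)^+$. By (2), that variable is at least $R^2/2$ when $\widehat\theta_n\in S$. Markov's inequality completes the proof. $\square$

Here is the main theorem. The set $\Theta$ may depend on $n$, provided that it always contains the fixed neighborhood $\mathcal N$.

**Theorem 2.** *Let $\Theta\subseteq\mathbb R^p$ contain a neighborhood $\mathcal N$ of $\theta_0$, and let $\widehat\theta_n\to\theta_0$ in probability. Assume that*

(i) *each $f_i$ has a continuous gradient $D_i$ on $\mathcal N$;*

(ii) *$\gamma_n^2:=\sum_i|D_i(\theta_0)|^2$ tends to infinity;*

(iii) *$|D_i(\theta)-D_i(\theta_0)|\le M_i\,\omega(\theta)$ on $\mathcal N$, where $\sum_iM_i^2=O(\gamma_n^2)$ and $\omega$ is a fixed function with $\omega(\theta)\to0$ as $\theta\to\theta_0$;*

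(iv) *for some $c>0$ and all large $n$, every eigenvalue of $V_n:=\gamma_n^{-2}\sum_iD_i(\theta_0)D_i(\theta_0)'$ is at least $c$.*

*Put $\xi_i:=\gamma_n^{-1}V_n^{-1}D_i(\theta_0)$. Then*

$$\gamma_n(\widehat\theta_n-\theta_0)=\sum\nolimits_i\xi_iu_i+o_p(1)=O_p(1)\qquad\text{and}\qquad\kappa_n(\widehat\theta_n)=O_p(1).$$

> **Remark.** Theorem 4 of PR has the same conclusions and the same conditions (i), (ii) and (iv). It assumes $|D_i(\theta_1)-D_i(\theta_2)|\le M_id(\theta_1,\theta_2)$ for all pairs in $\mathcal N$, where $d$ is a metric with $d(\theta,\theta_0)\to0$ as $\theta\to\theta_0$. That gives (iii) with $\omega=d(\cdot,\theta_0)$. Their further requirement, a finite entropy integral for $(\mathcal N,d)$, is not needed.

*Proof.* Take $n$ large throughout. Choose $\delta_n\to0$ so slowly that $\gamma_n\delta_n\to\infty$ and $\mathbb P\{|\widehat\theta_n-\theta_0|\le\delta_n\}\to1$. Let $A$ be the $n\times p$ matrix with rows $D_i(\theta_0)'/\gamma_n$. Since $A'A=V_n$ has trace one, $c|t|^2\le|At|^2\le|t|^2$. On the ball $T_n:=\{|t|\le\gamma_n\delta_n\}$, define $h$ by

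$$f(\theta_0+t/\gamma_n)=f(\theta_0)+At+h(t).$$

Then $h_i(0)=0$. By (iii), the gradient of $h_i$ on $T_n$ has norm at most

$$m_i:=\gamma_n^{-1}M_i\sup\{\omega(\theta):0<|\theta-\theta_0|\le\delta_n\},$$

and $\epsilon_n:=(\sum_im_i^2)^{1/2}\to0$. The mean value theorem and Corollary 1 give a nonnegative $Y_n=O_p(1)$ for which

$$|h(t)|\le\epsilon_n|t|\quad\text{and}\quad|u'h(t)|\le\epsilon_n\big(|t|^2+Y_n\big)\qquad\text{for all } t\in T_n. \tag{4}$$

Put $\widehat t:=\gamma_n(\widehat\theta_n-\theta_0)$, and let $\bar t:=V_n^{-1}A'u=\sum_i\xi_iu_i$ be the minimizer of $|u-At|^2$. Then $\mathbb P|\bar t|^2\le\sigma^2\operatorname{trace}(V_n^{-1})\le\sigma^2p/c$, so $\bar t=O_p(1)$. As $u-A\bar t$ is orthogonal to the columns of $A$, the least squares criterion on $T_n$ equals

$$|u-At-h(t)|^2=|u-A\bar t|^2+|A(t-\bar t)|^2+r(t),$$

where $r(t):=-2u'h(t)+2(At)'h(t)+|h(t)|^2$. Once $\epsilon_n\le1$, the bounds (4) give $|r(t)|\le5\epsilon_n(|t|^2+Y_n)$.

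With probability tending to one, both $\widehat t$ and $\bar t$ belong to $T_n$. The criterion is then no larger at $\widehat t$ than at $\bar t$. Using $|\widehat t|^2\le2|\widehat t-\bar t|^2+2|\bar t|^2$, we get

$$c|\widehat t-\bar t|^2\le r(\bar t)-r(\widehat t)\le10\epsilon_n|\widehat t-\bar t|^2+5\epsilon_n\big(3|\bar t|^2+2Y_n\big).$$

Move the first term on the right to the left side, and conclude that $|\widehat t-\bar t|^2=o_p(1)$. Thus $\widehat t=\bar t+o_p(1)=O_p(1)$. On the same event, $\kappa_n(\widehat\theta_n)=|A\widehat t+h(\widehat t)|\le2|\widehat t|$. $\square$

> **Remark.** If the errors have one fixed distribution with variance $\sigma^2$, and $\max_i|\xi_i|\to0$, Lindeberg's theorem shows that $V_n^{1/2}\gamma_n(\widehat\theta_n-\theta_0)$ converges in distribution to $N(0,\sigma^2I_p)$.

## 4. ANALYSIS OF WU'S EXAMPLE

The model that motivated PR, taken from Wu (1981), is $f_i(\theta)=\lambda i^{-\mu}$. Let $\theta=(\lambda,\mu)$ range over $\mathbb R\times[0,C]$ with $C>1/2$, and let $\theta_0=(1,1/2)$. Write $\ell_i:=\log i$ and $x_i:=\ell_i/(2\ell_n)$. With the reparametrization $\beta:=(1-2\mu)\ell_n$ used by PR,

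$$f_i=\lambda i^{-1/2}e^{\beta x_i}\qquad\text{where }0\le x_i\le\tfrac12,$$

and the true value of $(\lambda,\beta)$ is $(1,0)$.

**4.1. Consistency.** As in PR, each $f(\theta)$ is a multiple of the unit vector $\nu(\mu)$ in the direction of $(i^{-\mu})_{i\le n}$. A bound on the length of the curve $\nu$ can replace their covering argument. Put $m(\mu):=\sum_i\nu_i(\mu)^2\ell_i$, which lies in $[0,\ell_n]$. Differentiation in $\mu$ gives $\dot\nu_i=(m-\ell_i)\nu_i$ and $\dot m=-2|\dot\nu|^2$, so that $\int_0^C|\dot\nu|^2\le\ell_n/2$. For $U:=\sup_\mu|u'\nu(\mu)|$, two uses of the Cauchy–Schwarz inequality give

$$\mathbb PU^2\le\mathbb P\big(u'\nu(0)\big)^2+2\int_0^C\mathbb P|u'\nu|\,|u'\dot\nu|\le\sigma^2+2\sigma^2\int_0^C|\dot\nu|\le\sigma^2\big(1+\sqrt{2C\ell_n}\big).$$

Abbreviate $\kappa_n(\widehat\theta_n)$ to $\kappa$. Inequality (2) implies $\kappa^2\le2U(\kappa+2|f(\theta_0)|)$. Since $|f(\theta_0)|^2\le1+\ell_n$, it follows that

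$$\sum\nolimits_ii^{-1}\big(\widehat\lambda_ne^{\widehat\beta_nx_i}-1\big)^2=\kappa^2\le4U^2+8U|f(\theta_0)|=O_p(\ell_n^{3/4}).$$

The weights $i^{-1}$ sum to $\ell_n/3+O(1)$ over each of the ranges $i\le n^{1/3}$ and $n^{2/3}\le i\le n$. Each range therefore contains a random index at which $\widehat\lambda_ne^{\widehat\beta_nx_i}=1+o_p(1)$. The two corresponding values of $x_i$ differ by at least $1/6$. Taking the ratio shows that $\widehat\beta_n=o_p(1)$, and hence $\widehat\lambda_n=1+o_p(1)$.

**4.2. Central limit theorem.** The gradient with respect to $(\lambda,\beta)$ is $D_i=i^{-1/2}e^{\beta x_i}(1,\lambda x_i)'$. For $q=0,1,2$, an integral approximation gives $\sum_ii^{-1}x_i^q=2^{-q}\ell_n/(q+1)+O(1)$. Thus

$$\sum\nolimits_iD_i(1,0)D_i(1,0)'=\ell_n\begin{pmatrix}1&1/4\\1/4&1/12\end{pmatrix}+O(1).$$

The displayed matrix is positive definite, so conditions (ii) and (iv) of Theorem 2 hold. On a bounded neighborhood of $(1,0)$, condition (iii) holds with $M_i$ a constant multiple of $i^{-1/2}$ and $\omega$ the Euclidean distance from $(1,0)$. Inverting the matrix, we obtain

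$$\begin{pmatrix}\ell_n^{1/2}(\widehat\lambda_n-1)\\ \ell_n^{3/2}(1-2\widehat\mu_n)\end{pmatrix}=\begin{pmatrix}4&-12\\-12&48\end{pmatrix}\sum_{i\le n}\frac{u_i}{\sqrt{i\ell_n}}\begin{pmatrix}1\\x_i\end{pmatrix}+o_p(1),$$

which is approximation (7) of PR.
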